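# Phantom Components in Complementary Candid Incremental Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that complementary candid incremental PCA can need superpolynomially many samples to find a well-separated eigenvector. The data are Gaussian in a fixed dimension, the initial vectors are Gaussian, the two leading eigenvalues are close, and $\kappa=\lambda_1/\lambda_3$ is large. For a suitable leading gap, with high probability, all $k\ge3$ estimated directions are near copies of the first two from time $\kappa^{O(1)}$ until time $\exp(c\kappa^{1/(2k-4)})$. In dimension three we prove a matching upper bound. There, in the worst case over small leading gaps, the third eigenvector takes $\exp(\Theta(\sqrt\kappa))$ samples, while $\kappa^{O(1)}$ suffice with orthogonal deflation. Orthogonalizing only the output is not a remedy in higher dimension. If $\log\kappa\ll\log N\ll\kappa^{1/(2k-4)}$ and the ratios among $\lambda_3,\dots,\lambda_d$ are fixed, then for a suitable gap the span of the output after $N$ samples has the same limit law as the span of $k$ raw samples.

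## 1 Introduction

Principal component analysis (PCA) represents data by their coordinates along the leading eigenvectors $e_1,e_2,\dots$ of the covariance matrix $A$, whose eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. Incremental methods estimate these vectors one sample at a time without storing $A$. Complementary candid incremental PCA (CCIPCA) [1][2] is attractive because it has no learning rate to tune [3]. Each estimate $v_i(n)$ is a running average, and it passes the part of the sample that it does not explain to the next estimate.

Zhang and Weng [1] argue that $v_i(n)\to\pm\lambda_ie_i$ with probability 1 when the eigenvalues are positive and distinct. Their induction on $i$ discards a term caused by the errors of the earlier estimates, and it gives no rate. We ask how strong a quantitative version of their result can be.

One limitation is well known: a gain of order $1/n$ separates two close eigenvalues slowly (see [4]). This is usually harmless, since any basis of their common plane will do. For Oja's block algorithm with suitable gains, the sample size for the leading $k$-dimensional subspace depends polynomially on the gap $\lambda_k-\lambda_{k+1}$ and not on the gaps inside the subspace [5][6]. The gap need not even be known [7]. One might hope that CCIPCA also finds a well-separated eigenvector with polynomially many samples.

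We prove that it does not. The mechanism is as follows. If $\lambda_1$ and $\lambda_2$ are close, $v_1$ keeps turning in their plane at a small angular speed $\omega$, measured in logarithmic time. Since $v_2$ is an average, it lags behind the perpendicular of $v_1$ by an angle close to $\omega$. The two deflation steps therefore leave a variance of about $\lambda_2\omega^2$ in the direction of $v_1$. While this exceeds $\lambda_3$, the third estimate becomes a *phantom*, a scaled copy of $v_1$. The phantom lags in turn, so $v_4$ copies $v_2$, and so on. For Gaussian data and a Gaussian start, we find how long each phantom lasts and what the output spans in the meantime.

Mackey [8] observed that deflating by non-orthogonal vectors can bring back directions already removed, and proposed orthogonalized deflation. Jambulapati et al. [9] analyze orthogonal deflation with an inexact oracle and give a three-dimensional counterexample for an adversarial oracle. Liao et al. [10][11] give upper bounds on error propagation in sequential and parallel Hotelling deflation. In our example the algorithm sustains the error by itself, in exact arithmetic and on independent samples. We know of no earlier superpolynomial lower bound for CCIPCA on a well-separated eigenvector.

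Section 2 states the algorithm and the results. Section 3 relates the algorithm to a differential equation, following the general method of [12]. Sections 4 and 5 prove the lower bound, Section 6 the upper bounds, and Section 7 the limit law of the span.

## 2 The Algorithm

Fix $3\le k\le d$ and a real $L\ge1$, and let $n_0=\lfloor L\rfloor$. Write $q_i(n)=v_i(n)/\|v_i(n)\|$ and $u_1(n)=u(n)$. For $n>n_0$ and $i=1,\dots,k$,

$$v_i(n)=\Big(1-\frac Ln\Big)v_i(n-1)+\frac Ln\,u_i(n)u_i(n)^\top q_i(n-1),\tag{1}$$

$$u_{i+1}(n)=\big(I-q_i(n)q_i(n)^\top\big)u_i(n).\tag{2}$$

The case $L=1$ is the recursion of [1], and $L-1$ is the amnesic parameter of [2]. We start after $n_0$ because a step with $n=L=1$ would give $v_2(1)=0$. No estimate vanishes, since $q_i(n-1)^\top v_i(n)>0$.

We make the following assumptions throughout.

1. $u(n)=A^{1/2}\xi(n)$, where the $\xi(n)$ are independent $N(0,I_d)$ vectors.
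2. $\lambda_1=1>\lambda_2=1-\gamma>\lambda_3=1/\kappa\ge\lambda_4\ge\dots\ge\lambda_d>0$.
3. The $v_i(n_0)$ are independent $N(0,I_d)$ vectors, independent of the data.

Let $H=\operatorname{span}(e_1,e_2)$. Let $P_H$ and $P_\perp$ be the orthogonal projections onto $H$ and $H^\perp$, and let $\Lambda=AP_\perp$.

**Theorem 2.1** *For $0<\varepsilon<1/2$ there is a constant $K=K(d,L,\varepsilon)$ with the following property. Let $\gamma\le1/K$ and $\kappa\ge K$. Put $N_2^-=\infty$ and*

$$N_i^\pm=\big(K^{\pm1}\gamma\,\kappa^{1/(2i-4)}\big)^{(1\pm\varepsilon)/(L\gamma)},\qquad i\ge3.\tag{3}$$

*With probability at least $1-\varepsilon$, statements (a) and (b) hold for all $3\le i\le k$.*

*(a) For every $n$ with $\gamma^{-K}\le n\le N_i^-$,*

$$\max_{j\le i}\|P_\perp q_j(n)\|\le n^{-1/4},\qquad |q_i(n)^\top q_{i-2}(n)|\ge1-\varepsilon,\qquad \left|\frac{\|v_i(n)\|}{|q_1(n)^\top q_2(n)|^{2i-4}}-1\right|\le\varepsilon .$$

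*(b) If $d=3$ or $\lambda_4\le\lambda_3/K$, then for every $n$ with $\max(\kappa^K,N_i^+)\le n\le N_{i-1}^-$,*

$$\min_\pm\|v_i(n)\pm\lambda_3e_3\|\le\varepsilon\lambda_3 .$$

*(c) Suppose instead that $u_3(n)$ is the orthogonal projection of $u(n)$ onto $\operatorname{span}(v_1(n),v_2(n))^\perp$, and that $d=3$ or $\lambda_4\le\lambda_3/K$. Then, with probability at least $1-\varepsilon$, the inequality in (b) holds for $i=3$ and all $n\ge\kappa^K$.*

Thus the phantom eigenvalues form an approximately geometric sequence. When the ranges in (b) are nonempty, $e_3$ is held first by $v_k$, later by $v_{k-1}$, and only at the end by $v_3$.

**Corollary 2.1** *Let $\kappa$ be large, and let $c=(1-\varepsilon)/(eKL)$.*

*(i) For $\gamma=eK\kappa^{-1/(2k-4)}$, with probability at least $1-\varepsilon$, we have $|q_i(n)^\top e_3|\le n^{-1/4}$ for all $i\le k$ and all $\kappa^K\le n\le\exp(c\kappa^{1/(2k-4)})$.*

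*(ii) If $d=3$ and $\gamma\le1/K$, then with probability at least $1-\varepsilon$, we have $\min_\pm\|v_3(n)\pm\lambda_3e_3\|\le\varepsilon\lambda_3$ for all $n\ge\exp(K\sqrt\kappa)$.*

Proof. For (i), substitute $\gamma$ in (3). For (ii), use $\gamma^{-1}\log(K\gamma\sqrt\kappa)\le K\sqrt\kappa/e$ and $\log\kappa\le\sqrt\kappa$. ◁

For $d=k=3$, the worst case over $\gamma\le1/K$ is therefore $\exp(\Theta(\sqrt\kappa))$ samples.

Nearly dependent vectors might still span the right subspace. The next theorem shows that these, in general, do not.

**Theorem 2.2** *Fix $d,k,L$ and the matrix $D=\kappa\Lambda$. Let $\kappa\to\infty$, and let $\gamma$ and the integer $N$ vary so that*

$$\frac{\log N}{\log\kappa}\to\infty,\qquad\gamma\log N\to0,\qquad\gamma\,\kappa^{1/(2k-4)}\to\infty.\tag{4}$$

*Then $\operatorname{span}(v_1(N),\dots,v_k(N))$ converges in distribution to $H\oplus\operatorname{span}(g_3,\dots,g_k)$, where the $g_i$ are independent $N(0,D)$ vectors. The span of $k$ raw samples has the same limit. The projection of $e_3$ onto the limit subspace has expected squared length at most $\frac{\lambda_3}{\lambda_d}\cdot\frac{k-2}{d-2}$.*

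A gap satisfying (4) exists whenever $\log\kappa\ll\log N\ll\kappa^{1/(2k-4)}$. For example, if $k=3$ and $\lambda_4=\dots=\lambda_d=\lambda_3/2$, the last bound is $2/(d-2)$.

## 3 Relation to a Differential Equation

The vector field behind (1) is singular at $0$, and phantoms are very short vectors. We first show that an estimate cannot remain much shorter than the variance of its input. The proof is a quantitative form of the familiar argument that pulls a small set back through an invertible update, as in [13].

**Lemma 3.1** *Run (1) from $v(n_0)\sim N(0,I_d)$ on any deterministic input sequence $x(m)$, and put*

$$W(n)=\prod_{m=n_0+1}^n\Big(1+\frac{L\|x(m)\|^2}{m\|v(m-1)\|}\Big).$$

*For each $M\ge1$ there is $C=C(d,L,M)$ such that*

$$E\big[W(n)\,;\ \|v(n_0)\|\ge1/M,\ \|v(n)\|\le M\big]\le Cn^{(d+1)L}.$$

Proof. With $g=L/m$ and $y=\sqrt{g/(1-g)}\,x(m)$, one step is $v\mapsto(1-g)F(v)$, where $F(v)=v+yy^\top q$ and $q=v/\|v\|$. The map $F$ is smooth on $\mathbb R^d\setminus\{0\}$. It is injective, because it preserves each line parallel to $y$, and on such a line $y^\top q$ is a nondecreasing function of $y^\top v$. Moreover,

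$$\det F'(v)=1+\frac{\|y\|^2-(y^\top q)^2}{\|v\|},\qquad \frac{\|F(v)\|}{\|v\|}\ge1+\frac{(y^\top q)^2}{\|v\|}.$$

The product of these two quantities is at least $1+\|y\|^2/\|v\|$. Multiplying over the steps, we find that the injective map $\Phi:v(n_0)\mapsto v(n)$ satisfies

$$\frac{\|v(n)\|}{\|v(n_0)\|}\det\Phi'\ \ge\ W(n)\prod_{m=n_0+1}^n\Big(1-\frac Lm\Big)^{d+1}\ \ge\ c(d,L)\,n^{-(d+1)L}\,W(n).$$

The Gaussian density is at most 1. The integral of $\det\Phi'$ over $\{\|\Phi\|\le M\}$ is at most the volume of the ball of radius $M$. The bound follows. ◁

From now on, constants may depend on $d,L,\varepsilon$ but not on the spectrum. Divide the integers into *blocks* $(\nu^3,(\nu+1)^3]$, and let $\langle\cdot\rangle$ denote an average over a block. Let $W_i(n)$ be the product in Lemma 3.1 for $v=v_i$ and $x=u_i$.

**Lemma 3.2** *There are constants $M,n_1$ and an event $\mathcal G$ of probability at least $1-\varepsilon/2$ on which, for all $i$:*

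- *(G1) $\|v_i(n_0)\|\ge1/M$, and $\|v_i(n)\|\le M$ for all $n$;*
- *(G2) $\|\langle uu^\top\rangle-A\|\le\nu^{-0.9}$ on each block with $\nu^3\ge n_1$;*
- *(G3) $\log W_i(n)\le(d+3)L\log n$ for all $n\ge n_1$.*

Proof. Since $\|u_i\|\le\|\xi\|$, we have $\|v_i(n)\|\le R(n)$, where $R(n_0)=\max_i\|v_i(n_0)\|$ and

$$R(n)=(1-L/n)R(n-1)+(L/n)\|\xi(n)\|^2.$$

The law of $R$ does not depend on the spectrum. The series $\sum(\|\xi(n)\|^2-d)/n$ converges almost surely, so $R(n)\to d$ by Kronecker's lemma. Hence (G1) has probability at least $1-\varepsilon/4$ for large $M$.

By Bernstein's inequality, (G2) fails on block $\nu$ with probability $O(\exp(-c\nu^{0.2}))$. The sequence $u_i(\cdot)$ is independent of $v_i(n_0)$, so we may condition on it and apply Lemma 3.1. By Markov's inequality, the probability that (G1) holds and (G3) fails at $n$ is $O(n^{-2})$. Both bounds are summable, so a large $n_1$ suffices. ◁

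Let $V_i(t)$ be the piecewise linear function that equals $v_i(\nu^3)$ at $t=L\log\nu^3$. **In any statement about time $t$, we write $n=e^{t/L}$**, and $\langle\cdot\rangle$ refers to the block containing $n$. Put $\rho_i=\|V_i\|$ and $Q_i=V_i/\rho_i$. Define

$$\Pi_i=(I-q_{i-1}q_{i-1}^\top)\cdots(I-q_1q_1^\top),\qquad\Pi_1=I,$$

so that $u_i(m)=\Pi_i(m)u(m)$. Let $\bar\Pi_i(t)$ be the same product formed from the $Q_j(t)$, and let $B_i=\bar\Pi_iA\bar\Pi_i^\top$. Differential equations below hold almost everywhere.

**Lemma 3.3** *On $\mathcal G$, for $t$ larger than a constant, $v_i(m)=V_i(t)+O(n^{-1/3})$ throughout the block and at its endpoints, and*

$$\dot V_i=\big\langle u_i(m)u_i(m)^\top q_i(m-1)\big\rangle-V_i+O(n^{-1/3}).\tag{5}$$

*If $\rho_j(t)\ge n^{-0.01}$ for all $j<i$, then*

$$\langle u_iu_i^\top\rangle=B_i+O(n^{-0.3}).\tag{6}$$

*If also $\rho_i(t)\ge n^{-0.01}$, then*

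$$\dot V_i=B_iQ_i-V_i+O(n^{-0.3}).\tag{7}$$

Proof. A block has $O(n^{2/3})$ steps with gains $O(1/n)$, and $\langle\|u_i\|^2\rangle=O(1)$ by (G2). With (G1), this gives the first claim. Let $\Delta=O(n^{-1/3})$ be the length of the block in $t$. Each gain $L/m$ equals $\Delta$ divided by the number of steps, up to a factor $1+O(n^{-1/3})$. Summing (1) over the block gives (5). If $\rho_j\ge n^{-0.01}$, then $q_j(m)=Q_j(t)+O(n^{-0.32})$ on the block. Substituting this and using (G2) gives (6) and (7). ◁

The next theorem says that an estimate locks onto a slowly moving input, even a very weak one. It assumes no lower bound on $\rho_i$.

**Theorem 3.1** *For each $\theta\in(0,1/4)$ there is $\eta>0$ such that the following holds on $\mathcal G$. Let $1/\eta\le t_0\le t_1\le\infty$. On $[t_0,t_1]$, suppose that $\rho_j\ge n^{-0.01}$ for $j<i$. Suppose also that there are a scalar $b(t)$ and a nonzero orthogonal projection $P(t)$, both locally Lipschitz, with*

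$$\|B_i-bP\|\le\eta b,\qquad b\ge e^{-\eta t},\qquad|\dot b|\le\eta b,\qquad\|\dot P\|\le\eta .$$

*Then $|\rho_i/b-1|\le\theta$ and $\|(I-P)Q_i\|\le\theta$ on $[(1+\theta)t_0,t_1]$.*

Proof. Here $o(1)$ refers to $\eta\to0$ with $\theta$ fixed. We may assume $t_1\ge(1+\theta)t_0$. Put $t'=(1+\theta/3)t_0$, $t''=(1+2\theta/3)t_0$ and $X=V_i/b$.

*Step 1: $X$ is close to the range of $P$.* We have $\dot X=f-(1+\dot b/b)X$ with $f=(\dot V_i+V_i)/b$. By (6), $\langle u_iu_i^\top\rangle/b=P+o(1)$. So (5) and the Cauchy–Schwarz inequality give $f=O(1)$ and $(I-P)f=o(1)$. For $t_0\le r\le t$ it follows that

$$\|(I-P(t))f(r)\|\le o(1)(1+t-r).$$

Apply variation of constants. The kernel is at most $e^{-(t-r)/2}$, and $\|X(t_0)\|\le Me^{\eta t_0}$. We obtain

$$X=O(1),\qquad(I-P)X=o(1)\qquad\text{on }[t',t_1].\tag{8}$$

*Step 2: $X$ is not always small.* Let $a=\theta/(40(d+3))$, and suppose that $\|X\|<a$ throughout $[t',t'']$. Take a block inside this interval and a time $t$ in it. On that block $\|v_i(m-1)\|\le2ab(t)$. The numbers $x_m=L\|u_i(m)\|^2/(2am\,b(t))$ have sum

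$$\Delta\,(\operatorname{tr}P+o(1))/(2a)=o(1).$$

Hence $\log(1+x_m)\ge x_m/2$, and the block contributes at least $\Delta/(5a)$ to $\log W_i$. These blocks together contribute at least $\frac83(d+3)t_0-o(1)$. This contradicts (G3), since $t''<2t_0$. So $\|X\|\ge a$ at some time in $[t',t'']$.

*Step 3: $\|X\|$ approaches 1.* Whenever $t\ge t'$ and $\|X\|\ge a/2$, Eq. (7) applies, and $(I-P)Q_i=o(1)$ by (8). Therefore

$$\frac d{dt}\|X\|=1-\|X\|+o(1).$$

So $\|X\|$ stays at least $a$ after the time found in Step 2. For $t\ge(1+\theta)t_0$ we get $\|X\|=1+O(e^{-\theta t_0/3})+o(1)$. Together with (8), this proves the theorem. ◁

## 4 Prove That $v_1(n)$ Turns Slowly

In Sections 4–6, $s$ is a large parameter, and we assume

$$\gamma\le e^{-4s},\qquad\kappa\ge s,\qquad t\ge s.$$

The symbol $o(1)$ denotes a quantity bounded by a deterministic function of $s$ that tends to 0 as $s\to\infty$. The bound is uniform in $t$, in the spectrum, and over the event on which we work. The symbol $\mathcal E$ denotes any scalar, vector or matrix of norm at most $n^{-0.3+o(1)}$. At the end we fix $s$ large enough and take $K=\max(e^{4s},\,2\cdot8^ds)$.

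If the hypotheses of Theorem 3.1 hold with $\eta=o(1)$, then its conclusions hold on $[2t_0,t_1]$ with $\theta=o(1)$. We mostly use it in this form.

### 4.1 The estimate approaches $H$

**Lemma 4.1** *On $\mathcal G$, suppose that throughout $[t_0,t_1]$ we have $\rho_j\ge n^{-o(1)}$ for $j\le i$, $P_\perp Q_j=\mathcal E$ for $j<i$, and $\rho_i\ge10\lambda_3$. Then $P_\perp Q_i=\mathcal E$ on $[2t_0,t_1]$.*

Proof. Both $P_\perp\bar\Pi_i$ and $P_\perp\bar\Pi_i^\top$ equal $P_\perp+\mathcal E$, so $P_\perp B_i=\Lambda+\mathcal E$. By (7), $z=P_\perp V_i$ satisfies $\dot z=(\Lambda/\rho_i-I)z+\mathcal E$. Hence $\frac d{dt}\|z\|\le-0.9\|z\|+\mathcal E$. For $t\ge2t_0$ this gives $\|z\|\le Me^{-0.45t}+\mathcal E=\mathcal E$, because $L\ge1$. Now divide by $\rho_i$. ◁

Apply Theorem 3.1 with $i=1$, $b=1$, $P=P_H$ and $t_0=s$, and then apply Lemma 4.1. We get $\rho_1=1+o(1)$ and $P_\perp Q_1=\mathcal E$ for $t\ge4s$.

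Where $P_HV_i\ne0$, let $\phi_i$ be a continuous polar angle of $P_HV_i$, and put

$$\hat Q_i=e_1\cos\phi_i+e_2\sin\phi_i,\qquad p_i=-e_1\sin\phi_i+e_2\cos\phi_i .$$

Then $\|P_HV_i\|\dot\phi_i=p_i^\top\dot V_i$. For $t\ge4s$, Eq. (7) gives

$$\dot\phi_1=(1+o(1))\,\omega+\mathcal E,\qquad\text{where }\ \omega=p_1^\top A\hat Q_1=-\gamma\sin\phi_1\cos\phi_1.\tag{9}$$

### 4.2 The angle starts away from the axes

If $\gamma$ were 0, the law of $V_1(4s)$ would be invariant under rotations of $H$. The event $\{P_HV_1(4s)\ne0,\ |\sin2\phi_1(4s)|<\varepsilon/4\}$ would then have probability at most $\varepsilon/4$.

This event depends only on $v_1(n_0)$ and on $O(e^{4s})$ samples. Changing the gap from 0 to $\gamma$ has Kullback–Leibler divergence $O(\gamma^2)$ per sample. By Pinsker's inequality, the probability changes by $O(\gamma e^{2s})=o(1)$.

We remove this event from $\mathcal G$. What remains has probability at least $1-\varepsilon$, and we work on it from now on.

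### 4.3 The angular speed

**Lemma 4.2** *For $t\ge4s$,*

$$\log|\omega|=\log\gamma-(1+o(1))\gamma t+O(1),\qquad|\dot\omega/\omega|\le2\gamma+\mathcal E.\tag{10}$$

Proof. Let $h=\log|\tan\phi_1|$, so that $|\omega|=\gamma/(2\cosh h)$ and $h(4s)=O(1)$. By (9),

$$\dot h=-(1+o(1))\gamma+\mathcal E\cosh h.$$

As long as $|h(t)-h(4s)|\le1+2\gamma t$, we have $\cosh h\le n^{o(1)}$. The last term is then itself $\mathcal E$, and its integral from $4s$ onward is $o(1)$. Hence

$$h(t)=h(4s)-(1+o(1))\gamma(t-4s)+o(1).$$

The assumed bound is therefore never attained, and this formula holds for all $t\ge4s$. It gives the first claim. The second follows from $|\dot\omega/\omega|\le|\dot h|$. ◁

## 5 Prove That $v_i(n)$ Copies $v_{i-2}(n)$ with Induction

For $i=1,2$, put $b_i=1$, $S_i=8^is$ and $T_i=\infty$. For $i\ge3$, put

$$b_i=\omega^{2i-4},\qquad S_i=8^is\log\frac1\gamma,\qquad T_i=\frac{1-\varepsilon}\gamma\log\frac{\gamma\,\kappa^{1/(2i-4)}}s .$$

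Let $J_i=[S_i,T_i]$, which may be empty. For $i\ge2$ we have $[S_i/8,T_i]\subset J_{i-1}$, and

$$b_i\ge e^{-o(1)t},\qquad\dot b_i=o(b_i),\qquad\lambda_3=o(b_i)\qquad\text{on }[S_i/8,T_i].\tag{11}$$

This is clear for $i=2$. For $i\ge3$ it follows from (10). The lower end of the interval gives $\log(1/\gamma)\le t/s$. The upper end gives $|\omega|\ge c's\,\kappa^{-1/(2i-4)}$ for a constant $c'>0$.

For $i\ge2$, define the *lag* $\ell_i\in(-\pi/2,\pi/2]$ by $\ell_i\equiv\phi_{i-1}+\pi/2-\phi_i\pmod\pi$. Equivalently,

$$p_{i-1}=\pm(\hat Q_i\cos\ell_i+p_i\sin\ell_i).$$

**Lemma 5.1** *For $1\le i\le k$, on $J_i$,*

$$\rho_i=(1+o(1))b_i,\qquad P_\perp Q_i=\mathcal E,\qquad\dot\phi_i=(1+o(1))\omega+\mathcal E.\tag{12}$$

*For $i\ge2$, we also have $\ell_i=(1+o(1))\omega+\mathcal E$ on $J_i$.*

Proof. Section 4 covers $i=1$. Let $i\ge2$, and assume the lemma for smaller indices.

*The input.* On $J_{i-1}$, for $j<i$, we have $I-Q_jQ_j^\top=p_jp_j^\top+P_\perp+\mathcal E$. Also $p_j^\top p_{j-1}=\pm\sin\ell_j$ for $2\le j<i$. Multiplying these projections gives

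$$\bar\Pi_i=\pm\Big(\prod_{j=2}^{i-1}\sin\ell_j\Big)p_{i-1}p_1^\top+P_\perp+\mathcal E.\tag{13}$$

Since $p_1^\top Ap_1=1+o(1)$, the induction assumption on the lags gives

$$B_i=(1+o(1))\,b_i\,p_{i-1}p_{i-1}^\top+\Lambda+\mathcal E\qquad\text{on }J_{i-1}.\tag{14}$$

The factor $1+o(1)$ here is a scalar.

*The length and direction.* By (11) and (14), Theorem 3.1 applies on $[S_i/8,T_i]$ with $b=b_i$ and $P=p_{i-1}p_{i-1}^\top$. Its condition on $\dot P$ holds because $\dot\phi_{i-1}=o(1)$. So on $[S_i/4,T_i]$,

$$\rho_i=(1+o(1))b_i,\qquad Q_i=\pm p_{i-1}+o(1).$$

In particular, $\ell_i$ is defined, continuous and $o(1)$ there. Lemma 4.1 then gives $P_\perp Q_i=\mathcal E$ on $[S_i/2,T_i]$.

*The lag.* On this last interval, take the inner product of (7) with $p_i$. Since $p_i^\top V_i=0$ and $\Lambda p_i=0$, Eq. (14) gives

$$\|P_HV_i\|\,\dot\phi_i=(1+o(1))\,b_i\sin\ell_i\cos\ell_i+\mathcal E.$$

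Dividing by $\|P_HV_i\|=(1+o(1))b_i\ge n^{-o(1)}$, we get $\dot\phi_i=(1+o(1))\ell_i+\mathcal E$. Therefore

$$\dot\ell_i=\dot\phi_{i-1}-\dot\phi_i=-(1+o(1))\ell_i+(1+o(1))\omega+\mathcal E.$$

Apply variation of constants from $S_i/2$ to a time $t\ge S_i$. The initial value contributes $O(e^{-0.45t})=\mathcal E$, and the last term contributes $\mathcal E$. By (10), $\omega(t-x)=\omega(t)e^{o(1)x}$. So the term in $\omega$ contributes

$$\omega(t)\int_0^{t-S_i/2}(1+o(1))e^{-(1+o(1))x}\,dx=(1+o(1))\,\omega(t).$$

This proves the claim for $\ell_i$, and hence the claim for $\dot\phi_i$. ◁

**Proof of Theorem 2.1(a).** By the choice of $K$, the range in (a) gives $t=L\log n\in J_i$. For $j\le i$, Lemma 3.3 gives $q_j(n)=Q_j(t)+\mathcal E$ and $\|v_j(n)\|=(1+o(1))b_j$. The first inequality follows from (12).

The lags $\ell_{i-1}$ and $\ell_i$ are $o(1)$, so $\phi_i\equiv\phi_{i-2}+o(1)\pmod\pi$. This gives the second inequality.

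Finally, $|\omega|\ge n^{-o(1)}$ on $J_i$, so $|q_1^\top q_2|=|\sin\ell_2|+\mathcal E=(1+o(1))|\omega|$. This gives the third. ◁

## 6 Prove That $e_3$ Replaces the Copy

**Proof of Theorem 2.1(b).** Let $\theta=\varepsilon/4$ and

$$t_0=\max\Big\{8^ds\log\kappa,\ \frac{1+\theta}\gamma\log\big(s\gamma\,\kappa^{1/(2i-4)}\big)\Big\}.$$

Since $(1+\theta)^2\le1+\varepsilon$, the range in (b) gives $(1+\theta)t_0\le t\le T_{i-1}$. Assume that this range is nonempty.

We have $t_0\ge S_{i-1}$. This is clear for $i=3$. For $i\ge4$, it holds because $T_{i-1}>0$ forces $\gamma\ge1/\kappa$. So (14) is valid on $[t_0,T_{i-1}]$.

For $t\ge t_0$, Eq. (10) gives $|\omega|=O(\kappa^{-1/(2i-4)}/s)$, so $b_i=o(\lambda_3)$. Also $\lambda_3\ge e^{-t/s}$, so $\mathcal E=o(\lambda_3)$. With the assumption on $\lambda_4$, Eq. (14) becomes

$$B_i=\lambda_3\big(e_3e_3^\top+o(1)\big).$$

Theorem 3.1, with $b=\lambda_3$ and $P=e_3e_3^\top$, gives $\min_\pm\|V_i\pm\lambda_3e_3\|\le3\theta\lambda_3$ on $[(1+\theta)t_0,T_{i-1}]$. Since $v_i(n)-V_i(t)=o(\lambda_3)$, the claim follows. ◁

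**Proof of Theorem 2.1(c).** The first two estimates are unchanged. The new $u_3$ is still independent of $v_3(n_0)$ and no longer than $u$. So Lemma 3.2 and Eq. (5) remain valid.

Redefine $\bar\Pi_3$ as the projection onto $\operatorname{span}(Q_1,Q_2)^\perp$. On $J_2$ we have $Q_1^\top Q_2=o(1)$, and near such pairs this projection is a Lipschitz function of the pair. Hence (6), (7) and Theorem 3.1 hold on $J_2$ with the same proofs.

By (12), $\bar\Pi_3=P_\perp+\mathcal E$, so $B_3=\Lambda+\mathcal E$. The preceding proof now works with $t_0=8^ds\log\kappa$. ◁

## 7 Prove That the Span Is That of Raw Samples

In this section, limits and $o(1)$ refer to the sequence in Theorem 2.2. Let $m_0=\lceil N^{1/4}\rceil$ and $w_i(m)=\Pi_i(m)^\top q_i(m)$.

### 7.1 The coefficients are nearly constant

**Lemma 7.1** *There are numbers $\sigma_i>0$ and unit vectors $f_i\in H$, determined by the run up to time $m_0$, and a deterministic $\eta\to0$, with the following property. With probability tending to 1, for all $i\le k$ and $m_0\le m\le N$,*

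$$\|P_\perp q_i(m)\|\le m^{-1/4},\quad\Big|\frac{\|v_i(m)\|}{\sigma_i^2}-1\Big|\le\eta,\quad\Big\|\frac{w_i(m)}{\sigma_i}-f_i\Big\|\le\eta,\quad|q_1(m)^\top q_2(m)|\le\eta,\tag{15}$$

$$\lambda_3\le\eta\sigma_i^2,\qquad\sigma_1,\sigma_2\in[1/2,2],\qquad\sigma_3,\dots,\sigma_k\le\eta.\tag{16}$$

Proof. Define $\sigma_i$ and $f_i$ by $\sigma_if_i=P_Hw_i(m_0)$, and arbitrarily if this vector is zero. Fix $\varepsilon$ and a large $s$. By (4), the assumptions of Section 4 eventually hold and $[L\log m_0,L\log N]\subset J_k$.

On this interval, (9), (10) and $\gamma\log N\to0$ show that the variations of $\phi_1$ and $\log|\omega|$ tend to 0. By Lemma 5.1 and (13), $w_1$ is close to $\hat Q_1$, and $w_i$ is close to $\pm\sqrt{b_i}\,p_1$ for $i\ge2$. The relative errors are arbitrarily small for large $s$. The sign is constant, because $\bar\Pi_i^\top Q_i$ is continuous in $t$.

Together with (11) and (12), this shows that for every fixed $\eta>0$, (15) and (16) eventually hold with probability at least $1-\varepsilon$. Since $\varepsilon$ is arbitrary, we may let $\eta\to0$ slowly. ◁

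Condition on the run up to $m_0$. It suffices to treat a sequence of pasts for which (16) holds and the conditional probability of (15) tends to 1. By passing to subsequences, we may also assume that the $f_i$ converge. The limit law of the span will not depend on these choices.

Let $C=(f_i^\top f_j)_{i,j\le k}$, and let $U$ be its strictly lower triangular part. Thus $C=I+U+U^\top$.

### 7.2 The parts outside $H$ are Gaussian

Put $\zeta_i(m)=\sqrt\kappa\,P_\perp v_i(m)/\sigma_i$, and let $\zeta$ be the matrix with rows $\zeta_i^\top$.

**Lemma 7.2** *$\sqrt N\zeta(N)$ converges in distribution to a centered Gaussian matrix. The cross-covariance of its rows $i$ and $j$ is $\Sigma_{ij}D$, where $\Sigma$ is positive definite.*

Proof. Consider a step $m$ such that (15) holds up to time $m-1$. Write $u=u(m)$ and $\xi=\xi(m)$. Other quantities without an argument are evaluated at $m-1$. By (1),

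$$\zeta_i(m)=\Big(1-\frac Lm\Big)\zeta_i+\frac Lm\cdot\frac{\sqrt\kappa}{\sigma_i}P_\perp\Pi_i(m)\,uu^\top\,\Pi_i(m)^\top q_i .$$

Each $q_j$ changes by $O(\kappa(1+\|\xi\|^2)/m)$ in this step. So replacing $\Pi_i(m)$ by $\Pi_i$ changes the expression after $L/m$ by $O(\kappa^2(1+\|\xi\|^4)/m)$. This is $o(m^{-1/2})$ in root mean square, because $m\ge N^{1/4}$ and $\kappa=N^{o(1)}$. It remains to study

$$\frac{\sqrt\kappa}{\sigma_i}P_\perp\Pi_i\,uu^\top w_i .$$

The definitions and (15) give

$$\Pi_i=I-\sum_{j<i}q_jw_j^\top,\qquad\|P_\perp w_i\|\le\sum_{j\le i}\|P_\perp q_j\|,\qquad P_\perp q_j=\frac{1+o(1)}{\sqrt\kappa\,\sigma_j}\,\zeta_j .$$

Since $\lambda_3\le\eta\sigma_i\sigma_j$, the conditional mean of the remaining expression is

$$\frac{\sqrt\kappa}{\sigma_i}\Big(\Lambda w_i-\sum_{j<i}(w_j^\top Aw_i)P_\perp q_j\Big)=-\sum_{j<i}C_{ij}\zeta_j+o(\|\zeta\|).$$

Since $\sqrt\kappa\,m^{-1/4}=o(1)$, its centered part is

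$$(D^{1/2}+o(1))(\xi\xi^\top-I)(f_i+o(1)),$$

with predictable errors. As $D^{1/2}f_i=0$, the main term is $Y_i(m)=(f_i^\top\xi)D^{1/2}\xi$. These terms are centered and independent over $m$, and $EY_iY_j^\top=C_{ij}D$.

Writing $\|\cdot\|_2$ for the root mean square norm, we have obtained

$$\zeta(m)=\Big(I-\frac Lm(I+U)\Big)\zeta(m-1)+\frac Lm\big(Y(m)+R_1(m)+R_2(m)\big).\tag{17}$$

Here $R_1$ is a martingale difference with $\|R_1(m)\|_2=o(1)$, and

$$\|R_2(m)\|_2\le o(1)\big(\|\zeta(m-1)\|_2+m^{-1/2}\big).$$

After the first time that (15) fails, continue $\zeta$ by (17) with $R_1=R_2=0$. This changes $\zeta(N)$ with probability $o(1)$ and makes the bounds valid at every step.

Since $U$ is nilpotent and bounded and $L\ge1$,

$$G(m,n)=\prod_{r=m+1}^n\Big(I-\frac Lr(I+U)\Big)=O\big((m/n)^{0.9}\big).$$

Let

$$\psi(n)=n^{-1/2}+\|\zeta(m_0)\|(m_0/n)^{0.8},\qquad a=\max_{m_0\le n\le N}\frac{\|\zeta(n)\|_2}{\psi(n)}.$$

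Solve (17) by variation of constants. The initial value and $Y$ contribute $O(\psi(n))$ to $\|\zeta(n)\|_2$. The term $R_1$ contributes $o(n^{-1/2})$, and $R_2$ contributes $o(1)(1+a)\psi(n)$. Hence $a=O(1)$.

Because $\|\zeta(m_0)\|=O(\sqrt\kappa)$, the second term of $\psi(N)$ is $o(N^{-1/2})$. So, with an error that is $o(1)$ in root mean square,

$$\sqrt N\zeta(N)=\sqrt N\sum_{m=m_0+1}^N\frac LmG(m,N)Y(m)+o(1).$$

The coefficients tend to 0 uniformly, their squared norms have bounded sum, and $Y$ has bounded fourth moments. Lindeberg's theorem gives the Gaussian limit, with

$$\Sigma=L^2\int_0^\infty e^{-(2L-1)x}\,e^{-LUx}\,C\,e^{-LU^\top x}\,dx,$$

where $C$ and $U$ now denote their limits.

Suppose that $y^\top\Sigma y=0$ with $y\ne0$. Then $C(U^\top)^ry=0$ for all $r\ge0$. Let $y'$ be the last nonzero vector in the sequence $(U^\top)^ry$. Then $U^\top y'=0$, so $0=y'^\top Cy'=\|y'\|^2$, a contradiction. Hence $\Sigma$ is positive definite. ◁

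The central limit argument for (17) follows the classical one for stochastic approximation [14].

### 7.3 The limit of the span

**Proof of Theorem 2.2.** Work at time $N$. By (15), $P_Hq_1$ and $P_Hq_2$ are nearly orthonormal. For $i\ge3$ there are therefore bounded coefficients $c_{i1},c_{i2}$ such that

$$y_i=\sqrt{N\kappa}\,\sigma_i\,(q_i-c_{i1}q_1-c_{i2}q_2)\in H^\perp .$$

The output spans the same subspace as $q_1,q_2,y_3,\dots,y_k$. By (16), $\sigma_i/\sigma_1$ and $\sigma_i/\sigma_2$ tend to 0. So Lemma 7.2 gives $y_i-\sqrt N\zeta_i(N)\to0$ in probability.

The principal submatrix $(\Sigma_{ij})_{i,j\ge3}$ is positive definite. Hence the limit of $(y_3,\dots,y_k)$ is an invertible linear combination of independent $N(0,D)$ vectors $g_3,\dots,g_k$. These are linearly independent with probability 1. Since $\operatorname{span}(q_1,q_2)\to H$, the continuous mapping theorem gives the stated limit.

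For $k$ raw samples, cancel the $H$-parts of the last $k-2$ using the first two. The coefficients are independent of the $H^\perp$-parts. Given the coefficients, the remainders multiplied by $\sqrt\kappa$ are again an invertible linear combination of independent $N(0,D)$ vectors. The first two samples span $H$ in the limit, so the limit law is the same.

Finally, in the coordinates of $H^\perp$ write $(g_3,\dots,g_k)=D^{1/2}Z$. Here $Z$ is a standard Gaussian $(d-2)\times(k-2)$ matrix, with first row $z^\top$. The projection of $e_3$ has squared length

$$z^\top(Z^\top DZ)^{-1}z\le\frac{\lambda_3}{\lambda_d}\,z^\top(Z^\top Z)^{-1}z .$$

The last quadratic form is a diagonal entry of a projection of rank $k-2$. By symmetry of the rows, its mean is $(k-2)/(d-2)$. ◁

## 8 Conclusions

The convergence statement of [1] concerns a fixed covariance matrix as $n\to\infty$, and our results are consistent with it. They show that it cannot be strengthened to a sample bound polynomial in the condition number, even for a well-separated eigenvector of three-dimensional Gaussian data. In the worst case over small leading gaps, the term discarded in the induction of [1] dominates the third component for $\exp(\Theta(\sqrt\kappa))$ samples.

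A fixed amnesic parameter or a fixed number of extra estimates still leaves a superpolynomial lower bound. So does orthogonalizing the final output when $d>k$. By contrast, orthogonal deflation during the run gives a polynomial bound for the third component, provided that $d=3$ or $\lambda_4/\lambda_3$ is small.

The proofs use independent Gaussian initial vectors. They do not cover the initialization from the first samples that is used in [2].
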